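\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hb}{\mathcal{H}^{\beta}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\dO}{d_{\Omega}}
\newcommand{\dl}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Higher-order Semi-supervised Fr\'echet Regression\\ without a Manifold Assumption}
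\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that shortest paths suffice to exploit smoothness of any order $\beta>1$ in Fr\'echet regression. The features may have any distribution on an unknown compact support whose path metric is finite and has covering numbers $O(s^{-q})$. The support need not be a manifold. We assume that differences of the conditional Fr\'echet function are Lipschitz and $\beta$-H\"older along shortest paths, together with standard variance, entropy and moment conditions on the response. We construct an estimator from the shortest paths of a neighborhood graph. With $n$ labels, its risk is $O(n^{-2\beta/(2\beta+q)})$ for $\beta\le2$, and the same up to a power of $\log n$ for $\beta>2$. This holds once the graph radius is small enough and the unlabeled sample is large enough, both depending on $n$ and the feature distribution. The exponent is minimax optimal for integer $q$. The proof rests on a local approximation theorem that replaces Taylor's theorem on every compact geodesic space with polynomial covering numbers.
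\end{abstract}

\section{Introduction}

Fr\'echet regression \citep{petersen2019,schotz2022} predicts a response in a metric space, such as a covariance matrix, a direction or a tree. Such labels tend to be expensive, while features are cheap. \citet{qiu2024} therefore used unlabeled features to build a neighborhood graph on an unknown $q$-dimensional manifold, and ran Nadaraya--Watson and nearest neighbor Fr\'echet regression in the graph distance. Their work extends that of \citet{moscovich2017} and gives the rate $n^{-2\beta/(2\beta+q)}$ for smoothness $\beta\le1$. They left a local linear version as an open problem. The obstacle is that graph distances supply no coordinates in which to write the linear term of a Taylor expansion.

The same obstacle divides the wider literature. Methods that use only a metric apply to very general feature spaces, but their guarantees concern $\beta\le1$ \citep{kpotufe2011,gottlieb2017}. Faster rates have relied on more structure. Local polynomial methods use ambient or tangent coordinates on a smooth manifold \citep{bickel2007,cheng2013}, and the local linear Fr\'echet estimator of \citet{im2026} uses the logarithmic map of a known Riemannian manifold. Graph Laplacian methods require a regular manifold and a regular density \citep{green2021,rosa2024}. Results on metric measure spaces define smoothness through an operator whose kernels satisfy localization bounds \citep{castillo2014,ehler2018}. The semi-supervised Fr\'echet estimator of \citet{seo2026} is analyzed under source and spectral conditions for a chosen kernel.

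In this paper we show that shortest paths are structure enough. A function on a geodesic space can be restricted to a shortest path, where smoothness has its usual one-dimensional meaning. We prove that $\beta$-H\"older smoothness in this sense gives the exponent $2\beta/(2\beta+q)$ of \citet{stone1982} on \emph{every} compact geodesic space with covering numbers $O(s^{-q})$, and under every feature distribution. For $\beta>2$ the bound carries a power of $\log n$. When the space is an unknown subset of $\R^p$, enough unlabeled data make the same bound attainable from the neighborhood graph. The response is subject to variance, entropy and moment conditions of the kind used by \citet{schotz2022} and \citet{qiu2024}. The case $1<\beta\le2$ answers the question of \citet{qiu2024}, with no logarithmic loss. To our knowledge these are the first bounds with Stone's exponent for $\beta>1$ that ask only for a covering bound on a geodesic feature space.

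The main difficulty is one of approximation theory. A smooth function is close to a polynomial on each short path, but different paths carry unrelated polynomials. Shortest paths may merge, branch, or fail to extend, so it is not clear that few parameters describe the function on a whole ball. We show that they do. If there were many independent nearly polynomial functions, we could choose a few of them that peak at different points and whose geometric mean is small everywhere. On the other hand, a polynomial that is large at one end of a path is fairly large on most of it. Joining the peaks in pairs then produces a point where the geometric mean is large, which is a contradiction.

The leading constant in our bound does not depend on curvature, reach, ambient dimension or a density, and the estimator does not use $q$. There are also limitations. The estimator needs $\beta$, and it solves a large convex program. The admissible graph radius and the required number of unlabeled points depend on the feature distribution. We show that the latter dependence is unavoidable, and we give a polynomial bound under a reach condition and a lower bound on the mass of balls.

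Section~\ref{sec:method} defines the estimator and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} lists open questions. Complete proofs are in the supplementary materials at the end of the paper.

\textbf{Notations:} $S(x,d,s)$ is the closed ball with centre $x$ and radius $s$ in the metric $d$. We fix $\beta>1$ and put $\ell=\lceil\beta\rceil-1$. Positive constants $c$ may change between occurrences. Unless stated otherwise, they depend only on $\beta$ and the constants in (A1)--(A5) below.

\section{Semi-supervised local polynomial Fr\'echet regression}\label{sec:method}

Let $(\Omega,\dO)$ be a complete metric space and let $(X,Y)$ be a random pair in $\R^p\times\Omega$. We fix a version of the conditional law of $Y$ given $X=x$, with finite second moments. The target is the conditional Fr\'echet mean
$$
m_x=\argmin_{\omega\in\Omega}M(x,\omega),\qquad M(x,\omega)=\E\{\dO^2(Y,\omega)\mid X=x\}.
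$$
We observe independent labeled pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ and $m=N-n$ further independent features $X_{n+1},\dots,X_N$. The law $\nu_X$ of $X$ has an unknown compact support $\M$. The path metric $\dM(u,v)$ is the infimum of the Euclidean lengths of curves in $\M$ from $u$ to $v$.

The estimator at $x\in\M$ has a graph radius $r$ and a maximal path length $h\in(0,\infty]$. It is built in four steps.

\begin{itemize}
\item[1.] Form the $r$-graph $G$ on the set $\V=\{x,X_1,\dots,X_N\}$. Points at Euclidean distance at most $r$ are joined by an edge of that length, and $d_G$ is the graph distance. If $G$ is disconnected, put $\hat w_i=1/n$ and go to Step 4. Otherwise, choose a shortest path for each ordered pair $u,v\in\V$. Break ties lexicographically in the coordinates, so that the choice depends only on the set $\V$. For $t\in[0,1]$, let $\hat\gamma_{uv}(t)$ be the last vertex $z$ of the path with $d_G(u,z)\le t\,d_G(u,v)$.

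\item[2.] Put $\delta=1/n$. Let $\G$ be the set of functions $g:\V\to\R$ such that
\begin{align}
|g(u)-g(v)|&\le d_G(u,v)+\delta &&\text{for all }u,v,\label{eq:G1}\\
\min_{\deg P\le\ell}\ \sup_{0\le t\le1}|g(\hat\gamma_{uv}(t))-P(t)|&\le d_G^{\beta}(u,v)+\delta&&\text{whenever }d_G(u,v)\le h.\label{eq:G2}
\end{align}
Here $P$ ranges over real polynomials in one variable.

\item[3.] Let $\hat w\in\R^n$ minimize
\begin{equation}\label{eq:criterion}
R_x(w)=\sup_{g\in\G}\Big|g(x)-\sum_{i=1}^nw_ig(X_i)\Big|^2+\|w\|_2^2
\quad\text{subject to}\quad\sum_{i=1}^nw_i=1,\quad\|w\|_2\le2.
\end{equation}

\item[4.] Return a measurable choice of
\begin{equation}\label{eq:estimator}
\hat m_x^{\textsl{slp}}\in\argmin_{\omega\in\Omega}\sum_{i=1}^n\hat w_i\,\dO^2(Y_i,\omega).
\end{equation}
\end{itemize}

The graph in Step 1 is that of \citet{qiu2024}, including the insertion of the new point $x$. Step 3 balances worst-case bias against variance, as in the minimax linear estimators of \citet{sacks1978} and \citet{donoho1994}. The new ingredient is Step 2. Classical local polynomial weights reproduce polynomials in coordinates. Ours nearly reproduce the functions that are nearly polynomial along shortest paths. The case $\ell=1$ is a local linear estimator.

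\begin{remark}
The criterion \eqref{eq:criterion} is strictly convex, so $\hat w$ is unique. The map $\hat\gamma_{uv}$ is a step function. Hence \eqref{eq:G2} asks that $O(N^3)$ univariate polynomials be nonnegative on given intervals, and for $\ell=1$ these are linear constraints. The length $h$ is only a cutoff, and $h=\infty$ is allowed. Step 3 chooses the amount of smoothing.
\end{remark}

\section{Nonasymptotic analysis}\label{sec:theory}

We first define smoothness without coordinates.

\begin{definition}\label{def:holder}
A function $f:\M\to\R$ belongs to $\Hb$ if it is $1$-Lipschitz for $\dM$ and has the following property. For every unit-speed shortest path $\gamma:[0,L]\to\M$, the function $f\circ\gamma$ is $\ell$ times differentiable and
$$
|(f\circ\gamma)^{(\ell)}(s)-(f\circ\gamma)^{(\ell)}(t)|\le|s-t|^{\beta-\ell},\qquad s,t\in[0,L].
$$
\end{definition}

For $\mathcal B\subset\Omega$, Talagrand's functional is $\gamma_2(\mathcal B)=\inf\sup_{\omega\in\mathcal B}\sum_{j\ge0}2^{j/2}\diam A_j(\omega)$. The infimum runs over nested partitions of $\mathcal B$ that start with $\{\mathcal B\}$ and have at most $2^{2^j}$ cells at level $j$, and $A_j(\omega)$ is the cell containing $\omega$. Our assumptions are as follows.

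\begin{itemize}
\item[(A1)] \textsc{VarIneq}: $\dO^2(\omega,m_x)\le C_{\textsl{Vlo}}\{M(x,\omega)-M(x,m_x)\}$ for all $\omega\in\Omega$ and $x\in\M$.

\item[(A2)] \textsc{Entropy}: For some $\alpha\in[1,2)$ and all $\mathcal B\subset\Omega$,
$$\gamma_2(\mathcal B)\le C_{\textsl{Ent}}\max\{\diam\mathcal B,(\diam\mathcal B)^\alpha\}.$$

\item[(A3)] \textsc{Moment}: There is a measurable function $\mathfrak a$ such that, for all $y,y',\omega,\omega'\in\Omega$,
$$
|\dO^2(y,\omega)-\dO^2(y,\omega')-\dO^2(y',\omega)+\dO^2(y',\omega')|\le\mathfrak a(y,y')\,\dO(\omega,\omega').
$$
For some $\kappa>2/(2-\alpha)$ and all $x\in\M$, two independent draws $Y,Y'$ from the conditional law at $x$ satisfy $\E\,\mathfrak a^\kappa(Y,Y')\le C_{\textsl{Mom}}^\kappa$.

\item[(A4)] \textsc{PathSmooth}: For all $\omega\ne\omega'$, the function
$$x\mapsto\frac{M(x,\omega)-M(x,\omega')}{C_{\textsl{Sm}}\,\dO(\omega,\omega')}$$
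belongs to $\Hb$.

\item[(A5)] \textsc{Dimension}: The metric $\dM$ is finite. There are real numbers $q,V\ge1$ such that, for each $s\in(0,1]$, at most $Vs^{-q}$ balls $S(\cdot,\dM,s)$ cover $\M$.
\end{itemize}

Conditions (A1)--(A3) follow \citet{schotz2022}. In a Hadamard space, (A1) holds with $C_{\textsl{Vlo}}=1$ and one can take $\mathfrak a=2\dO$ \citep{sturm2003}. In a bounded space one can take $\mathfrak a=4\diam\Omega$. In both cases the moment condition of \citet{qiu2024} implies (A3). Under (A2), closed bounded subsets of $\Omega$ are compact. The objective in \eqref{eq:estimator} is coercive because the weights sum to one, so a minimizer exists even when some weights are negative.

For $\Omega=\R$, (A4) says exactly that $x\mapsto 2m_x/C_{\textsl{Sm}}$ lies in $\Hb$. For bounded $\Omega$, it follows from the higher-order form of the density condition of \citet{qiu2024}. That is, it holds if $Y$ has conditional densities $\varphi(y\mid x)$ with respect to a measure $\mu$, where $\varphi(y\mid\cdot)\in L(y)\Hb$ and $\int L\,\dl\mu<\infty$. Similar normalized differences are used by \citet{seo2026}. Condition (A5) is our only assumption on the features, apart from compact support.

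The next definition describes the radii for which the graph sees the shortest paths of $\M$. A set is \emph{$\epsilon$-dense} if every point of $\M$ is within $\dM$-distance $\epsilon$ of it.

\begin{definition}\label{def:fine}
A radius $r\in(0,1/4]$ is \emph{$(\delta,h)$-fine} if the $r$-graph of every finite $r^2$-dense set $\V\subset\M$ has the following properties, for all $u,v\in\V$.
\begin{itemize}
\item[(a)] $\dM(u,v)\le d_G(u,v)+\delta$.
\item[(b)] If $d_G(u,v)\le h$, there is a constant-speed shortest path $\gamma:[0,1]\to\M$ such that $\dM(\hat\gamma_{uv}(t),\gamma(t))\le\delta$ for all $t$.
\end{itemize}
\end{definition}

\begin{proposition}[Small radii are fine]\label{prop:fine}
Assume (A5) and let $\delta\in(0,1]$.
\begin{itemize}
\item[(i)] There is $r_0=r_0(\M,\delta)>0$ such that every $r\le r_0$ is $(\delta,\infty)$-fine.
\item[(ii)] Suppose that $\M$ has reach at least $\tau>0$, and that either $h\le\tau/8$ or $(\M,\dM)$ is a Hadamard space. Then every $r\le c_{\tau,V}\,\delta^2$ is $(\delta,h)$-fine.
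\end{itemize}
\end{proposition}

Write $\underline\nu(s)=\inf_{x\in\M}\nu_X(S(x,\dM,s))$. Under (A5) this is positive for every $s>0$, by Lemma~\ref{lem:basic}. Put
$$
L_n=1\quad\text{if }\beta\le2,\qquad L_n=(\log n)^{150\ell}\quad\text{if }\beta>2.
$$

\begin{theorem}[Semi-supervised Fr\'echet regression]\label{thm:main}
Assume (A1)--(A5). Let $n\ge2$ and $2n^{-1/(2\beta+q)}\le h\le\infty$, and let $r$ be $(1/n,h)$-fine. Then, for every $m$,
$$
\int\E\big\{\dO^2(\hat m_x^{\textsl{slp}},m_x)\big\}\,\nu_X(\dl x)
\le c\,L_n\,n^{-\frac{2\beta}{2\beta+q}}+c\,n\,r^{-2q}\exp\{-m\,\underline\nu(r^2/2)\}.
$$
\end{theorem}

By Proposition~\ref{prop:fine}(i), the theorem applies with $h=\infty$ and every sufficiently small $r$. The second term then vanishes as $m\to\infty$, with $n$ fixed. The first term depends on the feature space only through $q$ and $V$. We have not tried to optimize the power of the logarithm.

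The unlabeled sample size can be made explicit in the setting of Proposition~\ref{prop:fine}(ii). Suppose also that $\underline\nu(s)\ge c_1s^q$ for $s\le1$, and take $r=c_{\tau,V}n^{-2}$. Then the second term is at most $c/n$ as soon as $m\ge c_2n^{4q}\log n$, where $c_2$ depends on $c_1,\tau,q$ and $V$.

For integer $q\le p$ the exponent cannot be improved. Take a $q$-dimensional cube with the uniform design, and real responses with Gaussian noise. The design is then known, so unlabeled data carry no information, and the lower bound of \citet{stone1982} is of order $n^{-2\beta/(2\beta+q)}$.

Unlabeled data are necessary under (A5), and their number must depend on the distribution. The example below uses the idea of \citet{niyogi2013} of hiding the labels in the course of a curve.

\begin{proposition}\label{prop:lower}
There is $c_\beta>0$ with the following property. For all $n\ge1$, $m\ge0$ and every estimator, some model with $\Omega=\R$, $Y=f(X)$, $f\in\Hb$, $p=2$ and (A5) holding with $q=1$, $V=7$ gives risk at least $c_\beta$.
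\end{proposition}

The geometric content of Theorem~\ref{thm:main} is the following substitute for Taylor's theorem. Definition~\ref{def:holder} and (A5) make sense on any geodesic metric space, and no embedding is needed here. Put $\Lambda_\rho=1$ if $\beta\le2$, and $\Lambda_\rho=\{\log(e/\rho)\}^{25\ell}$ if $\beta>2$.

\begin{theorem}[Local approximation]\label{thm:approx}
Let $(\M,\dM)$ be a compact geodesic metric space satisfying (A5), and let $B$ be a ball of radius $\rho\le1$. There is a linear space of functions on $B$, of dimension at most $c\Lambda_\rho$, that approximates every $f\in\Hb$ uniformly on $B$ with error at most $c\Lambda_\rho^{5/2}\rho^\beta$. The constant depends only on $\beta,q$ and $V$.
\end{theorem}

Functions that are exactly affine along geodesics were studied by \citet{hitzelberger2007}. They showed that such functions separate points only on convex subsets of normed spaces. Theorem~\ref{thm:approx} is quantitative, allows approximate polynomials of any degree, and needs no separation property.

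When the metric of the feature space is known, no unlabeled data are needed. Let $\hat m_x^{\textsl{lp}}$ be given by \eqref{eq:criterion} and \eqref{eq:estimator} with $\Hb$ in place of $\G$.

\begin{theorem}[Supervised Fr\'echet regression]\label{thm:supervised}
Let $X$ have any distribution on a known compact geodesic metric space $(\M,\dM)$, and assume (A1)--(A5). Then, for $n\ge2$,
$$
\int\E\big\{\dO^2(\hat m_x^{\textsl{lp}},m_x)\big\}\,\nu_X(\dl x)\le c\,L_n\,n^{-\frac{2\beta}{2\beta+q}}.
$$
\end{theorem}

\section{Examples}\label{sec:examples}

\emph{4.1. Riemannian manifolds.} Along a geodesic, $(f\circ\gamma)^{(j)}=\nabla^jf(\dot\gamma,\dots,\dot\gamma)$. On a closed manifold and for integer $\beta$, the class $\Hb$ therefore contains every smooth $f$ with $|\nabla f|\le1$ and $|\nabla^\beta f|\le1$. The leading term of our bound does not deteriorate as the curvature grows or the injectivity radius shrinks, as long as $V$ stays bounded.

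\emph{4.2. Rolled and crumpled sheets.} Let $X=\Phi(U)$, where $U$ has full support in a convex body of $\R^q$, and $\Phi$ is any injective map that preserves the length of curves. Then $\dM$ is the Euclidean distance in $U$, and ordinary H\"older functions of $U$ lie in a multiple of $\Hb$. The Swiss roll is of this form, but $\Phi$ may also have creases at all scales. With enough unlabeled data, Theorem~\ref{thm:main} gives the exponent that would be available if $U$ were observed.

\emph{4.3. Quotient spaces.} Unordered point configurations, and configurations modulo rotation, are quotients of a Euclidean ball by a compact group of orthogonal maps. Such spaces are usually singular. Their shortest paths lift to line segments, so smooth invariant functions lie in a multiple of $\Hb$. Theorem~\ref{thm:supervised} applies even when the design concentrates at the singular points.

\section{Discussion}\label{sec:discussion}

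Smoothness along shortest paths and a covering bound are enough for Stone's exponent, and unlabeled data can supply the shortest paths. The exponent is optimal in the worst case. On a particular space whose shortest paths branch heavily, $\Hb$ can be much smaller, and faster rates may hold.

Three questions remain. We do not know whether the logarithms in Theorem~\ref{thm:approx} are necessary for $\beta>2$. The bound $n^{4q}\log n$ on the unlabeled sample size is only sufficient, and we make no claim that it is sharp. Finally, this paper contains no numerical study. A practical method would need to thin out the constraints \eqref{eq:G2}, and to choose $\beta$ and $r$ from the data.

\bigskip
\begin{center}{\Large\bf Supplementary materials}\end{center}
\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Local approximation}\label{sec:S1}

We treat graphs and geodesic spaces together. In this section $(\V,d)$ is a compact metric space that is covered by at most $V_0s^{-q}$ balls of radius $s$, for every $s\in(0,1]$. For each pair $u,v\in\V$ we are given a Borel map $\gamma_{uv}:[0,1]\to\V$ with
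\begin{equation}\label{eq:paths}
\gamma_{uv}(1)=v,\qquad d(u,\gamma_{uv}(t))\le t\,d(u,v).
\end{equation}
In particular $\gamma_{uv}(0)=u$. Let $0<\rho\le1$ and $0\le\delta\le\rho^{2\beta}$, and assume that $\V$ is finite or $\delta=0$. Let $\G$ be defined by \eqref{eq:G1} and \eqref{eq:G2}, with $d$, $\gamma_{uv}$ and $2\rho$ in place of $d_G$, $\hat\gamma_{uv}$ and $h$. This set is convex, symmetric, and invariant under adding constants.

\begin{proposition}\label{prop:local}
Let $B=S(o,d,\rho)$. There is a linear space of functions on $B$ that contains the constants, has dimension at most $c\Lambda_\rho$, and approximates every $g\in\G$ uniformly on $B$ with error at most $c\Lambda_\rho^{5/2}\rho^\beta$. The constant depends only on $\beta,q$ and $V_0$.
\end{proposition}

Theorem~\ref{thm:approx} follows at once. Take $\V=\M$ and $\delta=0$, and let $\gamma_{uv}$ be constant-speed shortest paths. Then $\Hb\subset\G$ by Taylor's theorem in one variable.

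The proof starts with the maximal determinant argument of \citet{mityagin1963}.

\begin{lemma}\label{lem:det}
For every integer $k\ge1$ and every $a>0$, at least one of the following holds.
\begin{itemize}
\item[(I)] A space of dimension at most $k$ that contains the constants approximates every $g\in\G$ on $B$ with error at most $a$.
\item[(II)] There are $x_1,\dots,x_k\in B$ and $f_1,\dots,f_k\in(k/a)\G$ with $f_i(x_l)=\mathbf 1\{i=l\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\G_0=\{g\in\G:g(o)=0\}$ is a compact set of continuous functions in the supremum norm. Put $D_0=1$, and let $D_j$ be the maximum of $|\det(g_i(x_l))_{i,l\le j}|$ over $g_i\in\G_0$ and $x_l\in B$.

Suppose that $D_j\le aD_{j-1}$ for some $j\le k$, and take the least such $j$. Then $D_{j-1}>0$. Fix functions $g_i$ and points $x_l$ attaining $D_{j-1}$. For $g\in\G_0$, let $Ig$ be the element of the span of the $g_i$ that agrees with $g$ at the $x_l$. Adjoining $g$ and a point $x\in B$ gives a determinant of absolute value $D_{j-1}|g(x)-Ig(x)|$. Hence $|g-Ig|\le a$ on $B$. Adding the constants to the span gives (I).

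Otherwise $D_k>aD_{k-1}>0$. Fix functions and points attaining $D_k$. By Cramer's rule, every entry of the inverse of $(g_i(x_l))$ is at most $D_{k-1}/D_k<1/a$ in absolute value. The Lagrange basis of the span of the $g_i$ thus lies in $(k/a)\G_0$, which gives (II).
\end{proof}

It remains to exclude (II) for suitable $k$ and $a$. In both cases below we write $F=(f_1,\dots,f_k)^\top$.

\subsection{Proof of Proposition~\ref{prop:local} for $\beta>2$}

We compare the maximum of a polynomial with its geometric mean, in the manner of \citet{mahler1960}. The truncation at $\sigma$ makes the comparison stable under approximation.

\begin{lemma}\label{lem:mahler}
Let $\sigma>0$. Let $\psi:[0,1]\to\R$ be measurable, with $|\psi-P|\le\sigma$ for a polynomial $P$ of degree at most $\ell$. Put $b_0=\log(3\cdot22^\ell)$. Then
$$
2\int_0^{1/2}\log(|\psi(t)|+\sigma)\,\dl t\ge\sup_{0\le s\le1}\log(|\psi(s)|+\sigma)-b_0.
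$$
\end{lemma}

\begin{proof}
For every complex number $\zeta$,
$$
2\int_0^{1/2}\log|t-\zeta|\,\dl t\ge\log\max_{0\le s\le1}|s-\zeta|-\log22.
$$
Indeed, if $|\zeta|\ge1$, then $|t-\zeta|\ge|\zeta|/2$ and $|s-\zeta|\le2|\zeta|$. If $|\zeta|<1$, the maximum is at most $2$, the left side is at least $2\int_{-1/4}^{1/4}\log|t|\,\dl t=-\log(4e)$, and $8e<22$.

Let $\|P\|$ be the maximum of $|P|$ on $[0,1]$. Factoring $P$ shows that the mean of $\log|P|$ over $[0,1/2]$ is at least $\log\|P\|-\ell\log22$. Since $|\psi|+\sigma\ge\max(|P|,\sigma)$, the left side in the lemma is at least $\log\max(\|P\|,\sigma)-\ell\log22$. Finally, $|\psi|+\sigma\le\|P\|+2\sigma\le3\max(\|P\|,\sigma)$.
\end{proof}

Put $J=V_0(2/\rho^\beta)^q$. There is a set $T\subset B$ of at most $J$ points such that every point of $B$ is within $\rho^\beta$ of $T$. Let $j$ be the least power of two with $j\ge\log_2(2J)$. Set
$$
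k=36j^{25\ell}+1,\qquad\sigma=k^{-1/2},\qquad\eta=(2\rho)^\beta+\delta,\qquad a=k^{5/2}\eta.
$$
Then $k\le c\Lambda_\rho$ and $a\le c\Lambda_\rho^{5/2}\rho^\beta$, so (I) is the desired conclusion. Suppose that (II) holds.

\emph{Step 1: peak functions.} The theorem of \citet{kiefer1960} applies to any $k$ linearly independent continuous functions on a compact set. It gives a finitely supported probability measure $\pi$ on $B$ such that $\Sigma=\int FF^\top\dl\pi$ is invertible and $F(z)^\top\Sigma^{-1}F(z)\le k$ for all $z\in B$, with equality on the support of $\pi$. For $y$ in that support and $z\in\V$, put
$$\psi_y(z)=F(y)^\top\Sigma^{-1}F(z)/k.$$
Then $\psi_y(y)=1$. For $z\in B$ we have $|\psi_y(z)|\le1$ by the Cauchy--Schwarz inequality, and
\begin{equation}\label{eq:small}
\int\psi_y^2(z)\,\pi(\dl y)=F(z)^\top\Sigma^{-1}F(z)/k^2\le\sigma^2.
\end{equation}
Moreover, $\psi_y=\sum_i\psi_y(x_i)f_i$ belongs to $(k^2/a)\G=(\sigma/\eta)\G$. This has two consequences for $u,v\in\V$.
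\begin{itemize}
\item[(P1)] If $d(u,v)\le\rho^\beta$, then $|\psi_y(u)-\psi_y(v)|\le\sigma$.
\item[(P2)] If $d(u,v)\le2\rho$, then $\psi_y\circ\gamma_{uv}$ is within $\sigma$ of a polynomial of degree at most $\ell$.
\end{itemize}

\emph{Step 2: a geometric mean that is small everywhere.} Draw $y_1,\dots,y_j$ independently from $\pi$. By \eqref{eq:small},
$$
\E\sum_{z\in T}\prod_{i=1}^j\big(|\psi_{y_i}(z)|+2\sigma\big)\le J(3\sigma)^j\le(6\sigma)^j.
$$
Fix a draw for which the sum is at most $(6\sigma)^j$, and put $\phi_i=\log(|\psi_{y_i}|+\sigma)$. By (P1) and the choice of $T$,
\begin{equation}\label{eq:upper}
\frac1j\sum_{i=1}^j\phi_i(z)\le\log(6\sigma)\qquad\text{for all }z\in B.
\end{equation}

\emph{Step 3: merging the peaks.} By (P2) and Lemma~\ref{lem:mahler}, whenever $d(u,v)\le2\rho$,
\begin{equation}\label{eq:merge}
2\int_0^{1/2}\phi_i(\gamma_{uv}(t))\,\dl t\ge\max\{\phi_i(u),\phi_i(v)\}-b_0.
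\end{equation}
We claim that for every $I\subset\{1,\dots,j\}$ with $|I|=2^s$ there is $z_I\in B$ such that
\begin{equation}\label{eq:claim}
\frac1{|I|}\sum_{i\in I}\phi_i(z_I)\ge-2b_0s.
\end{equation}
For $I=\{i\}$, take $z_I=y_i$. For $s\ge1$, split $I$ into halves $I'$ and $I''$, and put $u=z_{I'}$ and $v=z_{I''}$. Average \eqref{eq:merge} over $i\in I$, keeping $\phi_i(u)$ for $i\in I'$ and $\phi_i(v)$ for $i\in I''$. This gives a point $z'=\gamma_{uv}(t)$, with $t\le1/2$, at which the average of the $\phi_i$ over $I$ is at least $-2b_0(s-1)-b_0$.

The point $z'$ may lie outside $B$, but \eqref{eq:paths} gives $d(o,z')\le2\rho$. Apply \eqref{eq:merge} to the pair $(o,z')$, keeping $\phi_i(z')$. This gives a point $z_I=\gamma_{oz'}(t')$, with $t'\le1/2$, that satisfies \eqref{eq:claim}. It lies in $B$ by \eqref{eq:paths}. The claim follows by induction.

\emph{Step 4: conclusion.} Take $I=\{1,\dots,j\}$. Then \eqref{eq:upper} and \eqref{eq:claim} give $-2b_0\log_2j\le\log(6\sigma)$. Hence
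$$
k\le36\,j^{4\log_2(3\cdot22^\ell)}\le36\,j^{25\ell},
$$
which contradicts the choice of $k$. \qed

\begin{remark}
Bounding dimension through peak functions is familiar from harmonic function theory \citep{li1997}, and related bounds hold for configurations with many approximately collinear triples \citep{ai2014}. Those arguments use a mean value inequality or a well-spread family of lines. Neither is available here, and Steps 2 and 3 take their place.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:local} for $1<\beta\le2$}

Here $\ell=1$. We show that (II) would produce a self-similar set with too many separated points. Fix $\lambda\in(0,1/13]$ with $2^\beta\lambda^{\beta-1}\le1/2$, and set
$$
k=\lfloor V_0\lambda^{-2q}\rfloor+1,\qquad a=80k\rho^\beta/\lambda,\qquad\theta=k/a=\lambda/(80\rho^\beta).
$$
Again (I) is the desired conclusion, so suppose that (II) holds. By \eqref{eq:G2}, whenever $d(u,v)\le2\rho$,
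\begin{equation}\label{eq:affine}
\|F(\gamma_{uv}(\lambda))-(1-\lambda)F(u)-\lambda F(v)\|_\infty\le2\theta\{d^\beta(u,v)+\delta\}.
\end{equation}

Index points by nonempty words in the alphabet $\{1,\dots,k\}$. Put $z_i=x_i$, and for every word $W$, possibly empty, put
$$
z_{Wil}=\gamma_{z_{Wi}\,z_{Wl}}(\lambda).
$$
Call $\{z_{W1},\dots,z_{Wk}\}$ the family of $W$. By \eqref{eq:paths}, the family of a word of length $j$ has diameter at most $\Delta_j=2\rho(2\lambda)^j$. Also $z_{Wii}=z_{Wi}$, so $z_W$ belongs to the family of $W$ whenever $W$ is nonempty.

Let $s\ge1$ be the integer with $\lambda^s<\rho^\beta\le\lambda^{s-1}$. If $|W|=j$, then \eqref{eq:affine} shows that $F(z_{Wil})-F(z_{Wil'})$ differs from $\lambda\{F(z_{Wl})-F(z_{Wl'})\}$ by at most $4\theta(\Delta_j^\beta+\delta)$. By induction, for $|W|=j\le s-1$ and $l\ne l'$,
\begin{align*}
\Big|\lambda^{-j}\|F(z_{Wl})-F(z_{Wl'})\|_\infty-1\Big|
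&\le4\theta\sum_{i=0}^{j-1}\frac{\Delta_i^\beta+\delta}{\lambda^{i+1}}
\le8\theta\Big\{\frac{(2\rho)^\beta}{\lambda}+\frac{\delta}{\lambda^{j}}\Big\}
\le\frac{40\,\theta\rho^\beta}{\lambda}=\frac12.
\end{align*}
We used $\Delta_i^\beta\lambda^{-i}\le2^{-i}(2\rho)^\beta$ and $\delta\lambda^{-j}\le\rho^\beta$. In particular, appending a letter to a word of length $i\in[1,s-1]$ moves the value of $F$ by at most $\frac32\lambda^i$.

Now let $z,z'$ be the points of two distinct words of length $s$, whose longest common prefix has length $j$. Then
$$
\|F(z)-F(z')\|_\infty\ge\frac{\lambda^j}2-3\sum_{i>j}\lambda^i\ge\frac{\lambda^j}4\ge\frac{\rho^\beta}4.
$$
By \eqref{eq:G1}, $d(z,z')\ge\rho^\beta/(4\theta)-\delta>2\rho^{2\beta}$. No ball of radius $\rho^{2\beta}$ contains two of these $k^s$ points. Therefore
$$k^s\le V_0\rho^{-2\beta q}\le(V_0\lambda^{-2q})^s,$$
which contradicts the choice of $k$. \qed

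\subsection{From approximation to weights}

We keep the setting of this section. The next lemma needs no condition on the design. It uses a leave-one-out argument with leverages, as in \citet{forster2002}.

\begin{lemma}\label{lem:weights}
Let $x_0,\dots,x_n\in\V$. Let $R^{(j)}$ be the minimum in \eqref{eq:criterion} when $x_j$ is the new point and the other $n$ points are labeled. Then
$$
\frac1{n+1}\sum_{j=0}^nR^{(j)}\le c\Big(\Lambda_\rho^6\rho^{2\beta}+\frac{\Lambda_\rho}{n\rho^q}\Big),
$$
where $c$ depends only on $\beta,q,V_0$ and an upper bound for $\diam\V$.
\end{lemma}

\begin{proof}
Partition $\V$ into $K\le V_0\rho^{-q}$ cells, each contained in a ball of radius $\rho$. On each cell, Proposition~\ref{prop:local} gives a space that contains the constants, has dimension at most $k=c\Lambda_\rho$, and has approximation error at most $a=c\Lambda_\rho^{5/2}\rho^\beta$.

Evaluate the direct sum of these spaces at $x_0,\dots,x_n$, and let $H$ be the orthogonal projection of $\R^{n+1}$ onto the resulting subspace. The matrix $H$ has one diagonal block per cell, and each block has trace at most $k$. Its rows sum to one, and $\sum_iH_{ji}^2=H_{jj}\le1$. Let $n_j$ be the size of the block containing $j$.

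For a given $j$, use the weights $w_i=H_{ji}+H_{jj}/n$ for $i\ne j$. They sum to one and satisfy $\|w\|_2\le2H_{jj}^{1/2}\le2$. For $g\in\G$ write $\mathbf g=(g(x_i))_{i=0}^n$. Then
$$
g(x_j)-\sum_{i\ne j}w_ig(x_i)=(\mathbf g-H\mathbf g)_j+\frac{H_{jj}}n\sum_{i\ne j}\{g(x_j)-g(x_i)\}.
$$
The vector $\mathbf g$ is within $a$ of the range of $H$ in the supremum norm. So the first term is bounded in absolute value by $a(1+\sum_i|H_{ji}|)\le a\{1+(n_jH_{jj})^{1/2}\}$. The second is bounded by $H_{jj}(\diam\V+1)$. Hence
$$R^{(j)}\le c\{a^2(1+n_jH_{jj})+H_{jj}\}.$$
Now sum over $j$, using $\sum_jn_jH_{jj}\le k(n+1)$ and $\sum_jH_{jj}\le kK$.
\end{proof}

\section{Shortest paths in the graph}

Part (ii) of the next lemma is the standard estimate of \citet{bernstein2000}. See \citet{arias2019} for the convergence of graph distances and of shortest paths.

\begin{lemma}\label{lem:basic}
Assume (A5).
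\begin{itemize}
\item[(i)] $(\M,\dM)$ is a compact geodesic space of diameter at most $2V$. Its topology is the Euclidean one, and $\underline\nu(s)>0$ for all $s>0$.
\item[(ii)] If $r\le1/4$ and $\V\subset\M$ is finite and $r^2$-dense, then $d_G\le(1+4r)\dM\le2\dM$ on $\V$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\M$ is compact in $\R^p$, the Arzel\`a--Ascoli theorem shows that shortest paths exist and that $\dM$ is lower semicontinuous. A $\dM$-Cauchy sequence has a Euclidean limit, and by semicontinuity it converges to that limit in $\dM$. So $(\M,\dM)$ is complete and totally bounded, hence compact. The identity map to the Euclidean topology is continuous, and is therefore a homeomorphism.

A shortest path spends length at most $2$ in each ball of radius $1$, which bounds the diameter. Finally, cover $\M$ by finitely many balls of radius $s/2$. Each has positive mass because $\M$ is the support of $\nu_X$, and every ball of radius $s$ contains one of them.

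(ii) Cut a shortest path of length $L>0$ between two vertices into $\lceil2L/r\rceil$ equal pieces. There are at most $2L/r$ interior cut points. Move each to a vertex within distance $r^2$. Consecutive vertices are then within $r/2+2r^2\le r$ of each other, and the total length is at most $L+2r^2\cdot2L/r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
(i) Suppose not. Then there are radii $r_i\to0$, finite $r_i^2$-dense sets, and vertices $u_i,v_i$ for which (a) or (b) of Definition~\ref{def:fine} fails. Let $\Gamma_i:[0,1]\to\R^p$ trace the chosen polygonal path at constant speed $d_i=d_G(u_i,v_i)$. By Lemma~\ref{lem:basic}, $d_i\le(1+4r_i)\dM(u_i,v_i)\le4V$.

Along a subsequence, $u_i\to u$, $v_i\to v$, $d_i\to d_\infty\le\dM(u,v)$, and $\Gamma_i$ converges uniformly to a $d_\infty$-Lipschitz curve $\gamma$ from $u$ to $v$. Since $\|\Gamma_i(t)-\hat\gamma_{u_iv_i}(t)\|_2\le r_i$, the curve $\gamma$ lies in $\M$. Its length is therefore at least $\dM(u,v)$. So $d_\infty=\dM(u,v)$, and $\gamma$ is a constant-speed shortest path. The metric $\dM$ is uniformly continuous in the Euclidean distance, so $\hat\gamma_{u_iv_i}\to\gamma$ uniformly in $\dM$. Thus both (a) and (b) hold for large $i$, a contradiction.

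(ii) Constants in this part depend only on $\tau$ and $V$, and we may assume $r\le\tau/8$. Reach at least $\tau$ means that each point $y$ at distance less than $\tau$ from $\M$ has a unique nearest point $\Pi y\in\M$. We use two facts from Theorem 4.8 of \citet{federer1959}. First,
$$\langle y-\Pi y,z-\Pi y\rangle\le\|y-\Pi y\|_2\,\|z-\Pi y\|_2^2/(2\tau)\qquad\text{for all }z\in\M.$$
Second, $\Pi$ is $\tau/(\tau-\varepsilon)$-Lipschitz on the set of points within distance $\varepsilon<\tau$ of $\M$.

Let $y$ lie on a segment of length $\Delta\le\tau/2$ with endpoints in $\M$. Both endpoints are within $3\Delta/2$ of $\Pi y$. Averaging the first fact over the two endpoints, with the barycentric weights of $y$, gives $\|y-\Pi y\|_2\le2\Delta^2/\tau$. By the second fact, a curve from $u$ to $v$ that stays within $\varepsilon<\tau$ of $\M$ has length at least $(1-\varepsilon/\tau)\dM(u,v)$. It follows that $\dM(u,v)\le2\|u-v\|_2$ when $\|u-v\|_2\le\tau/2$, and that $d_G\ge(1-2r^2/\tau^2)\dM$. Hence $\dM\le d_G+cr$, which gives (a).

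For (b), let $\gamma$ be a constant-speed shortest path from $u$ to $v$, of length $L$. It suffices to show that $\dM(\hat\gamma_{uv}(t),\gamma(t))\le c\sqrt r$.

Suppose first that $h\le\tau/8$. Let $\Gamma$ be the polygonal path at constant speed, and put $s=\sup_t\|\Gamma(t)-\gamma(t)\|_2$. Then $L\le\tau/4$ and $s\le L+d_G(u,v)\le3\tau/8$. The curve $\bar\gamma=(\Gamma+\gamma)/2$ stays within
$$\varepsilon=r+2(s+r)^2/\tau\le2r+4s^2/\tau$$
of $\M$, and $\varepsilon<\tau$. The difference $\Gamma-\gamma$ vanishes at both ends, so $\int_0^1\|\Gamma'-\gamma'\|_2^2\,\dl t\ge4s^2$. The parallelogram identity and Lemma~\ref{lem:basic}(ii) give
$$
(1-2\varepsilon/\tau)L^2\le\int_0^1\|\bar\gamma'\|_2^2\,\dl t\le\frac{L^2+d_G^2(u,v)}2-s^2\le(1+12r)L^2-s^2.
$$
Thus $s^2\le cr+8L^2s^2/\tau^2\le cr+s^2/2$. We conclude that $\dM(\hat\gamma_{uv}(t),\gamma(t))\le2(s+r)\le c\sqrt r$.

Suppose instead that $\M$ is a Hadamard space, and put $z=\hat\gamma_{uv}(t)$. The bounds between $d_G$ and $\dM$ give $\dM(u,z)\le tL+cr$ and $\dM(z,v)\le(1-t)L+cr$. The defining inequality of a Hadamard space yields
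\[
\dM^2(z,\gamma(t))\le(1-t)\dM^2(z,u)+t\,\dM^2(z,v)-t(1-t)L^2\le cr.\qedhere
\]
\end{proof}

\section{Weighted Fr\'echet means}

The following lemma uses the chaining and peeling argument of \citet{schotz2022}.

\begin{lemma}\label{lem:frechet}
Assume (A1)--(A4). Fix $x,x_1,\dots,x_n\in\M$ and weights with $\sum_iw_i=1$ and $\|w\|_2\le2$. Let $Y_i$ be independent draws from the conditional laws at $x_i$, and let $\hat m$ minimize $\sum_iw_i\dO^2(Y_i,\cdot)$. Then
$$
\E\,\dO^2(\hat m,m_x)\le c\,(b^2+\|w\|_2^2),\qquad\text{where }b=\sup_{f\in\Hb}\Big|f(x)-\sum_iw_if(x_i)\Big|.
$$
\end{lemma}

\begin{proof}
Put $\xi_i(\omega)=\dO^2(Y_i,\omega)-\dO^2(Y_i,m_x)$ and $Z(\omega)=\sum_iw_i\{\xi_i(\omega)-\E\xi_i(\omega)\}$. By (A1) and (A4),
$$\sum_iw_i\E\xi_i(\omega)\ge\dO^2(\omega,m_x)/C_{\textsl{Vlo}}-C_{\textsl{Sm}}\,b\,\dO(\omega,m_x).$$
Let $D=\dO(\hat m,m_x)$ and $t_0=2C_{\textsl{Vlo}}C_{\textsl{Sm}}b+\|w\|_2$. Since $\sum_iw_i\xi_i(\hat m)\le0$,
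\begin{equation}\label{eq:basic}
|Z(\hat m)|\ge D^2/(2C_{\textsl{Vlo}})\qquad\text{whenever }D\ge t_0.
\end{equation}

Let $Y_i'$ be independent copies, with corresponding $\xi_i'$, and let $\epsilon_i$ be independent random signs. By symmetrization, the $\kappa$th moment of a supremum of $|Z|$ is at most the same quantity for $\sum_i\epsilon_iw_i(\xi_i-\xi_i')$. This process vanishes at $m_x$. Given the responses, (A3) and Hoeffding's inequality show that it has sub-Gaussian increments for the metric $A\dO$, where $A^2=\sum_iw_i^2\mathfrak a^2(Y_i,Y_i')$.

For such a process, generic chaining bounds the $L^\kappa$ norm of the supremum of its absolute value over a set $\mathcal B\ni m_x$ by $c_\kappa A\gamma_2(\mathcal B)$ \citep[Theorem 3.2]{dirksen2015}. Jensen's inequality gives $\E A^\kappa\le C_{\textsl{Mom}}^\kappa\|w\|_2^\kappa$. With (A2), we obtain
$$
\E\sup_{\dO(\omega,m_x)\le t}|Z(\omega)|^\kappa\le c\|w\|_2^\kappa(t^\kappa+t^{\alpha\kappa}).
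$$
Apply \eqref{eq:basic} and Markov's inequality on each shell $2^it<D\le2^{i+1}t$, $i\ge0$. For $t\ge t_0$ this gives
$$
\Pr(D>t)\le c\|w\|_2^\kappa\big(t^{-\kappa}+t^{-(2-\alpha)\kappa}\big).
$$
Both $\kappa$ and $(2-\alpha)\kappa$ exceed $2$, and $t_0\ge\|w\|_2>0$. Integrating $2t\Pr(D>t)$ therefore yields
\[
\E D^2\le t_0^2+c\big(\|w\|_2^2+\|w\|_2^{2+(\alpha-1)\kappa}\big)\le c\,(b^2+\|w\|_2^2).\qedhere
\]
\end{proof}

\section{Proofs of the risk bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_0\sim\nu_X$ be an independent new point. Put $\delta=1/n$ and $\rho=n^{-1/(2\beta+q)}$, so that $\delta\le\rho^{2\beta}$ and $2\rho\le h$. Let $\mathcal A$ be the event that the unlabeled sample is $r^2$-dense. Covering $\M$ by balls of radius $r^2/2$ gives
$$
\Pr(\mathcal A^c)\le V(2/r^2)^q\exp\{-m\,\underline\nu(r^2/2)\}.
$$
The weights depend only on the features, so Lemma~\ref{lem:frechet} applies given $X_0,\dots,X_N$. We always have $b\le2V\|\hat w\|_1\le4V\sqrt n$. Hence $\mathcal A^c$ contributes at most $cn\Pr(\mathcal A^c)$ to the risk, which is the second term of the theorem.

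On $\mathcal A$ the graph is connected, by Lemma~\ref{lem:basic}(ii). We claim that $7^{-\beta}f|_{\V}\in\G$ for every $f\in\Hb$. Condition \eqref{eq:G1} follows from Definition~\ref{def:fine}(a). If $d_G(u,v)\le h$, take $\gamma$ as in Definition~\ref{def:fine}(b). Its length is at most $\dM(u,v)+2\delta\le d_G(u,v)+3\delta$. The Taylor polynomial $P$ of $f\circ\gamma$ of degree $\ell$ thus satisfies
$$
|f(\hat\gamma_{uv}(t))-P(t)|\le\delta+\{d_G(u,v)+3\delta\}^\beta\le7^\beta\{d_G^\beta(u,v)+\delta\}.
$$
This proves the claim. By Lemma~\ref{lem:frechet}, the conditional risk on $\mathcal A$ is at most $cR_{X_0}(\hat w)$.

On $\mathcal A$ we also have $d_G\le2\dM$. So $(\V,d_G)$ has diameter at most $4V$, and it satisfies the covering bound of Section~\ref{sec:S1} with $V_0=4^qV$. The maps $\hat\gamma_{uv}$ satisfy \eqref{eq:paths}. Since $h\ge2\rho$, the class $\G$ used by the estimator is contained in the class of Section~\ref{sec:S1}. A smaller class can only decrease the criterion, so the bound of Lemma~\ref{lem:weights} holds for the minima $R^{(0)},\dots,R^{(n)}$ computed from $X_0,\dots,X_n$ with the estimator's class.

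Permuting $X_0,\dots,X_n$ changes neither $\mathcal A$, nor $\V$, nor $\G$. The variables $\mathbf 1_{\mathcal A}R^{(j)}$ therefore have the same distribution, and $R^{(0)}=R_{X_0}(\hat w)$. It follows that
\[
\E\big\{\mathbf 1_{\mathcal A}R_{X_0}(\hat w)\big\}
=\E\Big\{\frac{\mathbf 1_{\mathcal A}}{n+1}\sum_{j=0}^nR^{(j)}\Big\}
\le c\Big(\Lambda_\rho^6\rho^{2\beta}+\frac{\Lambda_\rho}{n\rho^q}\Big)
\le c\,L_n\,n^{-\frac{2\beta}{2\beta+q}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supervised}]
By Lemma~\ref{lem:frechet}, the risk is at most $c\,\E R_{X_0}(\hat w)$. Use the setting of Section~\ref{sec:S1} with $\V=\M$, $\delta=0$, constant-speed shortest paths and $\rho=n^{-1/(2\beta+q)}$. Then $\Hb\subset\G$, and $\diam\M\le2V$ as in Lemma~\ref{lem:basic}. Lemma~\ref{lem:weights} and the exchangeability of $X_0,\dots,X_n$ finish the proof as above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
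Mark $2N$ points on a horizontal unit segment in $\R^2$, and colour them red or blue by independent fair coins. Let $\M$ be a simple polygonal arc of length at most $12$ with three parts. It first runs from left to right through the red points, passing just above the blue ones. It then makes a detour of length at least $1$. Finally it returns through the blue points, passing just below the red ones. Condition (A5) holds with $q=1$ and $V=7$.

There is $a_\beta>0$ and a smooth function $f\in\Hb$ of arc length that equals $0$ before the detour and $a_\beta$ after it. Draw $X$ uniformly from the marked points with probability $1-1/(2N)$, and from normalized arc length otherwise. The support of $X$ is then $\M$.

With probability at least $1/2$, independently of the colours, all $N$ features come from the first component. Given this, with probability at least $1/4$ the new point comes from the first component and is not among the labeled points. Its colour is then independent of the data, so the expected squared error there is at least $a_\beta^2/4$. The risk averaged over the colourings is thus at least $a_\beta^2/32$, and some colouring has at least this risk.
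\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ai et~al.(2014)]{ai2014}
Ai, A., Dvir, Z., Saraf, S. and Wigderson, A. (2014). Sylvester--Gallai type theorems for approximate collinearity. \emph{Forum Math. Sigma}, 2:e3.

\bibitem[Arias-Castro and Le~Gouic(2019)]{arias2019}
Arias-Castro, E. and Le~Gouic, T. (2019). Unconstrained and curvature-constrained shortest-path distances and their approximation. \emph{Discrete Comput. Geom.}, 62:1--28.

\bibitem[Bernstein et~al.(2000)]{bernstein2000}
Bernstein, M., de~Silva, V., Langford, J.~C. and Tenenbaum, J.~B. (2000). Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University.

\bibitem[Bickel and Li(2007)]{bickel2007}
Bickel, P.~J. and Li, B. (2007). Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes Monogr. Ser.}, 54:177--186.

\bibitem[Castillo et~al.(2014)]{castillo2014}
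Castillo, I., Kerkyacharian, G. and Picard, D. (2014). Thomas Bayes' walk on manifolds. \emph{Probab. Theory Related Fields}, 158:665--710.

\bibitem[Cheng and Wu(2013)]{cheng2013}
Cheng, M.-Y. and Wu, H.-T. (2013). Local linear regression on manifolds and its geometric interpretation. \emph{J. Amer. Statist. Assoc.}, 108:1421--1434.

\bibitem[Dirksen(2015)]{dirksen2015}
Dirksen, S. (2015). Tail bounds via generic chaining. \emph{Electron. J. Probab.}, 20(53):1--29.

\bibitem[Donoho(1994)]{donoho1994}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270.

\bibitem[Ehler and Filbir(2018)]{ehler2018}
Ehler, M. and Filbir, F. (2018). Metric entropy, $n$-widths, and sampling of functions on manifolds. \emph{J. Approx. Theory}, 225:41--57.

\bibitem[Federer(1959)]{federer1959}
Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491.

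\bibitem[Forster and Warmuth(2002)]{forster2002}
Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64:76--102.

\bibitem[Gottlieb et~al.(2017)]{gottlieb2017}
Gottlieb, L.-A., Kontorovich, A. and Krauthgamer, R. (2017). Efficient regression in metric spaces via approximate Lipschitz extension. \emph{IEEE Trans. Inform. Theory}, 63:4838--4849.

\bibitem[Green et~al.(2021)]{green2021}
Green, A., Balakrishnan, S. and Tibshirani, R.~J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

\bibitem[Hitzelberger and Lytchak(2007)]{hitzelberger2007}
Hitzelberger, P. and Lytchak, A. (2007). Spaces with many affine functions. \emph{Proc. Amer. Math. Soc.}, 135:2263--2271.

\bibitem[Im and Jeon(2026)]{im2026}
Im, C.~J. and Jeon, J.~M. (2026). Local Fr\'echet regression with Riemannian predictors. arXiv:2607.24293.

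\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366.

\bibitem[Kpotufe(2011)]{kpotufe2011}
Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. \emph{Advances in Neural Information Processing Systems}, 24.

\bibitem[Li(1997)]{li1997}
Li, P. (1997). Harmonic sections of polynomial growth. \emph{Math. Res. Lett.}, 4:35--44.

\bibitem[Mahler(1960)]{mahler1960}
Mahler, K. (1960). An application of Jensen's formula to polynomials. \emph{Mathematika}, 7:98--100.

\bibitem[Mityagin and Henkin(1963)]{mityagin1963}
Mityagin, B.~S. and Henkin, G.~M. (1963). Inequalities between $n$-diameters. \emph{Proceedings of the Seminar on Functional Analysis, Voronezh}, 7:97--103.

\bibitem[Moscovich et~al.(2017)]{moscovich2017}
Moscovich, A., Jaffe, A. and Nadler, B. (2017). Minimax-optimal semi-supervised regression on unknown manifolds. \emph{Proceedings of AISTATS}. arXiv:1611.02221.

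\bibitem[Niyogi(2013)]{niyogi2013}
Niyogi, P. (2013). Manifold regularization and semi-supervised learning: some theoretical analyses. \emph{J. Mach. Learn. Res.}, 14:1229--1250.

\bibitem[Petersen and M\"uller(2019)]{petersen2019}
Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.}, 47:691--719.

\bibitem[Qiu et~al.(2024)]{qiu2024}
Qiu, R., Yu, Z. and Lin, Z. (2024). Semi-supervised Fr\'echet regression. arXiv:2404.10444.

\bibitem[Rosa and Rousseau(2024)]{rosa2024}
Rosa, P. and Rousseau, J. (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

\bibitem[Sacks and Ylvisaker(1978)]{sacks1978}
Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Ann. Statist.}, 6:1122--1137.

\bibitem[Sch\"otz(2022)]{schotz2022}
Sch\"otz, C. (2022). Nonparametric regression in nonstandard spaces. \emph{Electron. J. Stat.}, 16:4679--4741.

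\bibitem[Seo et~al.(2026)]{seo2026}
Seo, J., Kim, K. and Kim, J. (2026). Semi-supervised kernel ridge Fr\'echet regression. arXiv:2610.05388.

\bibitem[Stone(1982)]{stone1982}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053.

\bibitem[Sturm(2003)]{sturm2003}
Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338:357--390.

\end{thebibliography}
\end{document}
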